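# Exact Boltzmann Generators from Untrusted Likelihood Heads via √d Jacobian Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood flow maps return a sample and a prediction of its density in a few network evaluations, but importance weights built from that prediction are biased. Exact weights of bounded variance for a free-form flow have so far cost a number of Jacobian-vector products, or *probes*, that is linear in the dimension $d$. We show that the vectorized head of SCALLOP, which predicts the diagonal of the Jacobian, breaks this barrier without being trusted. For flows with a bounded log-Jacobian, we construct positive weights that are exactly unbiased and keep at least half the effective sample size of exact-Jacobian weights, **for every head**. The head's mean squared error $R$ affects only the running time, which is $O(\sqrt d\log^{3/2}d+dR)$ probes in expectation. For $R\le1$, we prove that $\Omega(\sqrt d+dR)$ probes are necessary. A scalar head requires $\Omega(d)$ probes even when it is perfect. Vectorizing the head therefore takes the square root of the cost of exactness.

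## 1 Introduction

A Boltzmann generator (Noé et al., 2019) is useful because it does not have to be trained perfectly. With exact importance weights, a poor model costs variance and leaves the answer unchanged. This guarantee depends on a Jacobian determinant, which is the most expensive quantity in a modern flow.

**Current Approaches and Limitations.** Structured architectures make the determinant cheap by restricting the network (Ruscio et al., 2026). For free-form networks, FALCON (Rehman et al., 2026) builds the whole Jacobian with $d$ probes per step. Hutchinson's estimator (Hutchinson, 1990; Grathwohl et al., 2019) becomes biased when exponentiated, and flow perturbation (Peng and Gao, 2024, 2026) removes that bias. Both need order $d$ probes, in the worst case, to bring their noise down to a constant. Without side information, this cost is inherent to trace estimation (Woodruff et al., 2022).

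Likelihood distillation replaces the determinant by a prediction. F2D2 (Ai et al., 2026) and StAD (Jagwani et al., 2026) predict a scalar. SCALLOP (OuYang et al., 2026) predicts the Jacobian diagonal, to obtain a richer training signal, and sums it at inference. The resulting weights are no longer exact. OuYang et al. bound the population bias by a teacher-error term plus a term of order $\sqrt{dR}$, where $R$ is the excess risk of the vectorized head. Their bound assumes bounded density ratios, and they leave open the effects of few-step distillation and finite-sample self-normalization. This raises the question:

> *Can a learned likelihood head make exact reweighting cheaper, if the result must stay correct when the head is wrong?*

The obvious use of the head does not help. With random-sign probes, the variance of Hutchinson's estimator comes entirely from off-diagonal entries. Subtracting even the true diagonal as a control variate leaves it unchanged.

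**Contributions.** We determine the answer up to a logarithmic factor. For a log-Jacobian of constant operator norm, it is as follows.

| Head | Optimal probes per effective sample |
|---|---|
| Scalar, even if perfect | $\Theta(d)$ |
| Vectorized, squared error $R\le1$ | $\widetilde\Theta(\sqrt d+dR)$ |

- We turn any vectorized head into a positive, exactly unbiased determinant estimate with relative variance at most one (Theorem 1). With a good head, the cost scales like the *standard deviation* of a Hutchinson probe, where it previously scaled like the variance.
- We obtain a finite-sample guarantee for self-normalized importance sampling that assumes nothing about the accuracy of the teacher, the distillation or the head (Corollary 2). The quantity $dR$ moves from the bias to the running time.
- We prove matching lower bounds for adaptive algorithms (Theorem 3). Up to a logarithm, they extend to schemes that move the samples and query the energy (Corollary 4).

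## 2 Background

Let $\pi=e^{-U}/Z$ be a target on $\mathbb R^d$, let $\varphi$ be the standard Gaussian density, and let $T$ be a $C^1$ diffeomorphism. For $z\sim\varphi$, the exact importance weight of $x=T(z)$ is

$$
w_\star(z)=\frac{e^{-U(T(z))}}{\varphi(z)}\,e^{\Lambda(z)},\qquad \Lambda(z)=\log|\det\nabla T(z)|.
$$

The population effective sample size of a weight $w$ is $\mathrm{ESS}(w)=(\mathbb Ew)^2/\mathbb Ew^2$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $d\ge2$.

**Definition (Log-Jacobian).** A *log-Jacobian* of $T$ at $z$ is a matrix $M\in\mathbb R^{d\times d}$ with $|\operatorname{tr}M-\Lambda(z)|\le1/d$. A *probe* is a product $M\xi$ with a vector of our choice. A *full evaluation* reveals $M$ and $\Lambda(z)$ and is charged as $d$ probes. A *vectorized head* is any prediction $h\in\mathbb R^d$ of $\operatorname{diag}M$. A *scalar head* is any prediction of $\operatorname{tr}M$.

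**Continuous Flows.** For $\dot x_t=v_t(x_t)$, Liouville's formula shows that

$$
M=\int_0^1\nabla v_t(x_t)\,dt \tag{1}
$$

is a log-Jacobian, of norm at most $\int_0^1\mathrm{Lip}(v_t)\,dt$. A probe is one Hutchinson pass along the trajectory. SCALLOP supplies the vectorized head $h=-\sum_k(t_{k+1}-t_k)D_\theta(x_{t_k},t_k,t_{k+1})$.

**Few-Step Flow Maps.** For a learned flow map $\Phi_\theta$, suppose that $J_{k,s}=\nabla\Phi_\theta(x_{t_k},t_k,s)$ is invertible and $C^1$ in $s$. By Jacobi's formula, $\sum_k\int_{t_k}^{t_{k+1}}(\partial_sJ_{k,s})J_{k,s}^{-1}\,ds$ is a log-Jacobian of the map that is actually run. It equals (1) when distillation is exact.

Integrals can also be avoided. If $T$ has $K$ steps whose Jacobians have singular values in $[1/\kappa,\kappa]$, Appendix A.5 gives a log-Jacobian of norm at most $1+K\log\kappa$. Each of its probes uses $O(K\kappa^2\log(\kappa Kd))$ Jacobian-vector and vector-Jacobian products of single steps.

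## 3 Exact Weights from an Untrusted Head

### 3.1 A Vectorized Head Can Be Checked Cheaply

**Theorem 1 (Exact reweighting).** There is a randomized algorithm that takes $L\ge1$, $F\ge\sqrt{Ld}$ and $h\in\mathbb R^d$, and returns $W>0$ with the following properties.

1. For every log-Jacobian $M$ with $\|M\|\le L$ and every $h$,
$$
\mathbb EW=e^{\Lambda},\qquad \mathbb EW^2\le2e^{2\Lambda}.
$$
2. If also $\sum_{i\ne j}M_{ij}^2\le F^2$, the expected number of probes is at most
$$
C\min\bigl\{d,\;F\log^{3/2}d+d\,\|h-\operatorname{diag}M\|^2\bigr\}.
$$

Here $C$ is an absolute constant. Apart from its probes, the algorithm uses polynomially many real operations.

The choice $F=L\sqrt d$ is always valid. Underestimating $F$ can increase the cost but does not affect part 1. For comparison, a random-sign Hutchinson probe of a symmetric matrix has variance $2\sum_{i\ne j}M_{ij}^2$.

**Corollary 2 (Boltzmann generators).** Suppose that $\|M(z)\|\le L$ for all $z$. Let $h(z)$ be any measurable head, and put $R=\mathbb E\|h(z)-\operatorname{diag}M(z)\|^2$. Then $w=e^{-U(T(z))}W/\varphi(z)$ costs $O(L\sqrt d\log^{3/2}d+dR)$ probes in expectation. For every observable with $|O|\le1$,

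$$
\mathbb E[w\,O(T(z))]=Z\,\mathbb E_\pi O,\qquad \mathrm{ESS}(w)\ge\tfrac12\mathrm{ESS}(w_\star).
$$

The self-normalized estimate $\hat O_N$ from $N$ independent samples satisfies

$$
\mathbb E\bigl(\hat O_N-\mathbb E_\pi O\bigr)^2\le\frac{8}{N\,\mathrm{ESS}(w_\star)}.
$$

**Remark (Training).** For standard Gaussian $\xi$, the number $R$ is the excess risk of regressing $h(z)$ on $\xi\odot M(z)\xi$. This is the vectorized Hutchinson loss of OuYang et al., applied to $M$. A head trained with their Hutchinson-free loss can also be used. Any error it inherits from the teacher appears only in $R$.

**Remark (Symmetry).** OuYang et al. observe that the Jacobian diagonal is not rotation-equivariant. For $d/3$ atoms, one can instead apply Theorem 1 to $\widetilde M_{ab}=\sum_{c=1}^3M_{(a,c),(b,c)}$. This matrix has the same trace as $M$, has norm at most $3L$, and is probed with three probes of $M$. It is unchanged when $M$ is conjugated by a global rotation. One invariant output per atom therefore suffices.

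### 3.2 How to Check a Predicted Diagonal?

To see where the square root comes from, let $L=1$ and suppose that $k$ entries of the head are each wrong by $1/k$.

- Reading $d/k$ random diagonal entries finds a wrong one.
- Alternatively, restrict the probes to a random fraction $1/k$ of the coordinates. This keeps a wrong entry with constant probability and reduces the noise in a typical row to $k^{-1/2}$. About $k$ probes then expose it.

The better of the two methods costs at most $\sqrt d$. We now turn this idea into an estimator.

**An Ideal Estimator.** Clip $h$ to $[-L,L]^d$, which can only reduce its error. Put $E=M-\operatorname{Diag}(h)$ and $r_i=E_{ii}$, so that $\|E\|\le2L$. To *inspect* $i$ is to learn $r_i$ with the probe $e_i$. Set

$$
\tau=2+\log(2d^2),\qquad q=4F\tau^{3/2},\qquad \delta_0=q/d.
$$

For a rate $\alpha\ge4$ and independent uniform variables $u_i\in(0,1)$, define

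$$
p_i=\min\{1,\alpha\max(\delta_0,|r_i|)\},\qquad \mathcal I=\{i:u_i\le p_i\},\qquad f_i=1+\frac{e^{r_i}-1}{p_i}.
$$

Then

$$
W_*=e^{\mathbf 1\cdot h}\prod_{i\in\mathcal I}f_i
$$

is a positive unbiased estimate of $e^{\operatorname{tr}M}$. The difficulty is that $\mathcal I$ depends on the unknown errors. However, deciding whether $i\in\mathcal I$ only requires knowing $r_i$ to precision $u_i/\alpha$, and few coordinates need high precision.

> **Algorithm 1: Find$(\alpha)$.**
>
> 1. Draw $u_1,\dots,u_d$. Inspect every $i$ with $u_i\le\alpha\delta_0$.
> 2. For each level $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\alpha\delta<1$:
>    - Set $S_\delta=\{i:\alpha\delta<u_i\le2\alpha\delta\}$, $m=\lceil\alpha q/\tau\rceil$ and $\eta_\delta=2\tau/(m\delta)$.
>    - Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^m$ supported on $S_\delta$. For $i\in S_\delta$, compute
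>    $$a_i=\frac1m\sum_l\xi^l_i\,(E\xi^l)_i,\qquad b_i=\frac1m\sum_l(E\xi^l)_i^2 .$$
>    - *Clear* $i$ if $|a_i|+2\eta_\delta b_i\le\delta/2$. Inspect the other members of $S_\delta$.
> 3. Return the set $\hat{\mathcal I}$ of inspected coordinates with $u_i\le p_i$.

We always have $\hat{\mathcal I}\subseteq\mathcal I$. A small probability of missing a coordinate would not be enough, since a bad head can be wrong by a factor exponential in $d$. The penalty $b_i$ makes the bounds on the miss probabilities *multiply* across coordinates, although all coordinates share the same probes (Lemma A.2).

### 3.3 Controlling the Variance and Removing the Bias

A pilot chooses the rate, and a rare full evaluation removes the remaining bias.

> **Algorithm 2: Exact weight.**
>
> 1. Run Find$(\alpha)$ independently for $\alpha=4,8,16,\dots$. Let $\hat\alpha$ be the first rate at which
> $$\hat V:=\sum_{i\in\hat{\mathcal I}:\,p_i<1}(r_i/p_i)^2\le1 .$$
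> 2. Run Find$(\hat\alpha)$ afresh and set $W_0=e^{\mathbf 1\cdot h}\prod_{i\in\hat{\mathcal I}}f_i$.
> 3. With probability $1-1/d$, return $W_1=e^{-2/d}W_0$. Otherwise, make a full evaluation. For the run in step 2, compute $W_*$ and the variable $\hat\beta$ of Lemma A.3 with $g_i=f_i$. Return
> $$W_1=e^{-2/d}W_0+d\,W_*\Bigl[e^{\Lambda-\operatorname{tr}M}-e^{-2/d}(1+\hat\beta)\Bigr].$$

The estimator $W$ of Theorem 1 averages a constant number of independent copies of $W_1$. If $d$ probes have been spent at any point, we make a full evaluation and answer all later probes by arithmetic.

**Remark.** Step 3 is needed only for exactness. The simpler estimator $W_0$ already has relative bias $O(1/d)$ for every head.

## 4 The Square Root Is Optimal

Consider a randomized procedure that receives a head value and probes a symmetric matrix $M$ adaptively, with unlimited computation. Symmetry makes vector-Jacobian products available to it as well. Call the procedure *exact* if it returns $W\ge0$ with $\mathbb EW=e^{\operatorname{tr}M}$ for every head value and every symmetric $M$ with $\|M\|\le L$.

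**Theorem 3 (Lower bounds).** There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $1\le L\le\sqrt d$ and $0\le R\le1$. Suppose that, whenever the head is good, an exact procedure uses at most $n$ probes in expectation and has $\mathbb EW^2\le\rho\,(\mathbb EW)^2$.

1. If the head is vectorized and *good* means $\|h-\operatorname{diag}M\|^2\le R$, then $n\rho\ge c\,(L\sqrt d+dR)$.
2. If the head is scalar and *good* means $h=\operatorname{tr}M$, then $n\rho\ge cd$.

The same bounds hold for $n$ alone if, in place of exactness and the moment condition, the procedure estimates $\operatorname{tr}M$ within $\pm1$ with probability at least $0.9$ for every head value and every such $M$.

The product $n\rho$ is the cost per effective sample. Applying part 1 with norm bound $F/\sqrt d$ shows that the dependence on $F\le d$ in Theorem 1 is also optimal up to the logarithm.

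Annealing, stochastic layers and flow perturbation cannot evade these bounds. Let $P$ be a Taylor polynomial of the exponential, of degree $O(\log d)$, with $|P(y)e^{-y}-1|\le d^{-2}$ on $[-1,1]$. For symmetric $M$ with $\|M\|\le1$, define

$$
v(x)=Mx,\qquad T(z)=P(M)z,\qquad U(x)=\tfrac12\|P(-M)x\|^2+\tfrac d2\log2\pi. \tag{2}
$$

The eigenvalues of $P(-M)P(M)$ are $1+O(d^{-2})$, so $T$ is an almost perfect sampler for this target.

**Corollary 4 (General reweighting schemes).** Let a scheme call $v,T,U,\nabla U$ and their Jacobian-vector products as black boxes, at arbitrary points. Suppose that, for every head and every instance (2), it returns a weight $w\ge0$ with $\mathbb Ew=Z$. If it makes at most $n$ expected calls and has $\mathrm{ESS}(w)\ge1/\rho$ whenever the head is perfect, then $n\rho=\Omega(\sqrt d/\log d)$ for vectorized heads and $n\rho=\Omega(d/\log d)$ for scalar heads.

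## 5 Discussion

A scalar head and a vectorized head can predict the same likelihood equally well and still differ quadratically in the cost of checking it. Summing the vectorized output discards the information that makes a cheap check possible. Keeping it restores the usual guarantee of Boltzmann generators: training error affects efficiency and leaves consistency intact.

**Limitations.** Exactness requires an invertible sampler and a valid bound $L$. The cost is sublinear only when $R=o(1)$, which Theorem 3 shows to be unavoidable in the worst case. We work in exact real arithmetic, have not optimized constants, and report no experiments, so we claim no speedup at the size of current peptide benchmarks. The lower bounds concern one black-box estimate. They do not cover heads that encode the full Jacobian, or probes shared between samples with related Jacobians.

---

# Appendix

**Notation and Terminology.** The letter $C$ denotes absolute constants and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. In Appendix A we write

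$$
\bar r_i=\max(1,|r_i|),\qquad V=\sum_i\frac{r_i^2}{\max(\delta_0,|r_i|)},\qquad V_\alpha=\sum_{i:\,p_i<1}\frac{r_i^2}{p_i}.
$$

The definitions give

$$
V_\alpha\le V/\alpha,\qquad V_{2\alpha}\le V_\alpha/2,\qquad qV\le d\|r\|^2. \tag{3}
$$

We also have $q\ge\max(\tau,\sqrt d)$. Algorithm 1 has at most $\log_2d\le\tau$ levels, each with $\delta<1/4$. At every level,

$$
m\delta\ge\frac{4q^2}{\tau d}\ge64L\tau^2,\qquad\text{so}\qquad m\ge\tau,\quad \eta_\delta\le\frac1{20L}. \tag{4}
$$

## A Exact Reweighting: Proofs

**Outline of the proof.** A Gaussian change of measure bounds the probability that a given set of wrong coordinates is cleared. This lets us replace products over $\hat{\mathcal I}$ by products over $\mathcal I$, whose members are selected independently. We then count probes and analyze the pilot.

### A.1 Missed Coordinates

**Lemma A.1 (Gaussian tilt).** Let $B$ be a square matrix with $\|B\|\le1/10$, and let $X=B+B^\top+4B^\top B$. Then $I+X\succ0$ and

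$$
\frac{d\mathcal N(0,(I+X)^{-1})}{d\mathcal N(0,I)}(\xi)\ge\exp\bigl(\operatorname{tr}B-\xi^\top B\xi-2\|B\xi\|^2\bigr).
$$

*Proof.* We have $X\succeq-I/5$ and $\|X\|_{\mathrm F}\le2.4\|B\|_{\mathrm F}$. For $y\ge-1/5$, the derivative of $\log(1+y)-y+\frac58y^2$ is $y(\frac54-\frac1{1+y})$, which has the sign of $y$. Thus $\log(1+y)\ge y-\frac58y^2$ on that range, and

$$
\log\det(I+X)\ge2\operatorname{tr}B+4\|B\|_{\mathrm F}^2-3.6\|B\|_{\mathrm F}^2\ge2\operatorname{tr}B.
$$

The density ratio equals $\det(I+X)^{1/2}e^{-\xi^\top X\xi/2}$, which gives the claim. ∎

Fix $\alpha$ and condition on $u$. Let $\mathbb P$ be the law of the Gaussian probes, and let $\mathcal I'=\{i\in\mathcal I:u_i>\alpha\delta_0\}$. The set $\mathcal I\setminus\hat{\mathcal I}$ consists exactly of the cleared members of $\mathcal I'$. For $A\subseteq\mathcal I'$, let $\mathcal C_A$ be the event that every member of $A$ is cleared.

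**Lemma A.2 (Miss bounds multiply).** For every $A\subseteq\mathcal I'$, there is a Gaussian law $\widetilde{\mathbb P}_A$, equivalent to $\mathbb P$ and computable from $M$, such that

$$
\frac{d\mathbb P}{d\widetilde{\mathbb P}_A}\le\prod_{i\in A}e^{-\tau\bar r_i}\quad\text{on }\mathcal C_A .
$$

In particular, $\mathbb P(\mathcal C_A)\le\prod_{i\in A}e^{-\tau\bar r_i}$.

*Proof.* Each $i\in\mathcal I'$ lies in exactly one $S_\delta$. Since $\alpha\delta<u_i\le\alpha\max(\delta_0,|r_i|)$, we have $|r_i|>\delta$. As $\delta<1$, it follows that $|r_i|/\delta\ge\bar r_i$.

At level $\delta$, let $E_\delta$ be the principal submatrix of $E$ on $S_\delta$, and set

$$
B_\delta=\eta_\delta\sum_{i\in A\cap S_\delta}\operatorname{sgn}(r_i)\,e_ie_i^\top E_\delta .
$$

By (4), $\|B_\delta\|\le2L\eta_\delta\le1/10$. Under $\widetilde{\mathbb P}_A$, draw the probes of this level independently from the tilted law of Lemma A.1 with $B=B_\delta$. Multiplying that lemma over probes and levels gives

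$$
\log\frac{d\widetilde{\mathbb P}_A}{d\mathbb P}\ge\sum_\delta\sum_{i\in A\cap S_\delta}m\eta_\delta\bigl(|r_i|-|a_i|-2\eta_\delta b_i\bigr).
$$

On $\mathcal C_A$, each bracket is at least $|r_i|-\delta/2\ge|r_i|/2$. Since $m\eta_\delta=2\tau/\delta$, each summand is at least $\tau\bar r_i$. ∎

**Lemma A.3 (Transfer to the ideal set).** Let $g_i>0$ be fixed numbers with $|\log g_i|\le2\bar r_i$. Then

$$
\mathbb E\Bigl[\prod_{i\in\hat{\mathcal I}}g_i\Bigm|u\Bigr]=(1+\beta)\prod_{i\in\mathcal I}g_i,\qquad|\beta|\le1/d .
$$

Given $M$ and $u$, one can generate in polynomial time a variable $\hat\beta$ with mean $\beta$ and $|\hat\beta|\le1/d$.

*Proof.* The ratio of the product over $\hat{\mathcal I}$ to the product over $\mathcal I$ is

$$
\prod_{i\in\mathcal I'}\bigl(1+(g_i^{-1}-1)\mathbf 1\{i\text{ cleared}\}\bigr).
$$

Expanding it gives

$$
\beta=\sum_{\emptyset\ne A\subseteq\mathcal I'}c_A\,\mathbb P(\mathcal C_A),\qquad c_A=\prod_{i\in A}(g_i^{-1}-1),\qquad|c_A|\le\prod_{i\in A}e^{2\bar r_i}.
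$$

If $\mathcal I'$ is empty, take $\hat\beta=0$. Otherwise, put $\omega=e^{2-\tau}=1/(2d^2)$ and $\zeta=(1+\omega)^{|\mathcal I'|}-1\le1/d$. Draw a nonempty $A\subseteq\mathcal I'$ with probability $\omega^{|A|}/\zeta$, by first drawing its size. Simulate the probes under $\widetilde{\mathbb P}_A$ and set

$$
\hat\beta=\zeta\,\omega^{-|A|}c_A\,\frac{d\mathbb P}{d\widetilde{\mathbb P}_A}\,\mathbf 1_{\mathcal C_A}.
$$

Its mean is $\beta$. Lemma A.2 and $e^{(2-\tau)\bar r_i}\le\omega$ give $|\hat\beta|\le\zeta$, and hence $|\beta|\le\zeta$. ∎

### A.2 Counting Probes

**Lemma A.4.** If $\sum_{i\ne j}M_{ij}^2\le F^2$, then Find$(\alpha)$ uses at most $\alpha(5q+256V)$ probes in expectation.

*Proof.* Condition on $u$, take $i\in S_\delta$, and let $\nu_i=\sum_{j\in S_\delta\setminus\{i\}}M_{ij}^2$. For each probe, $(E\xi)_i$ is $r_i\xi_i$ plus an independent $\mathcal N(0,\nu_i)$ variable. Hence

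$$
\mathbb E[a_i^2\mid u]\le3r_i^2+\nu_i/m,\qquad\mathbb E[b_i\mid u]=r_i^2+\nu_i .
$$

If $i$ is inspected, then $|a_i|>\delta/4$ or $b_i>m\delta^2/(16\tau)$. By Markov's inequality and $m\ge\tau$, this has probability at most

$$
64\min(1,r_i^2/\delta^2)+\frac{32\tau\nu_i}{m\delta^2}.
$$

Coordinates enter $S_\delta$ independently, each with probability at most $\alpha\delta$. The expected number of inspections at this level is therefore at most

$$
64\alpha\sum_i\min(\delta,r_i^2/\delta)+\frac{32\tau\alpha^2F^2}{m}.
$$

The last term and $m$ are each at most $2\alpha q/\tau$, so together they contribute at most $4\alpha q$ over all levels. Summing geometric series gives $\sum_\delta\min(\delta,r_i^2/\delta)\le4r_i^2/\max(\delta_0,|r_i|)$. Finally, step 1 costs at most $\alpha\delta_0d=\alpha q$ in expectation. ∎

### A.3 Proof of Theorem 1

**The ideal estimator.** Fix $\alpha$. If $p_i=1$, then $f_i=e^{r_i}$. If $p_i<1$, then $|r_i|\le p_i/4\le1/4$, so $f_i\in[1/2,3/2]$. In both cases $f_i>0$ and $|\log f_i|\le\bar r_i$. Thus Lemma A.3 applies to $f_i$ and to $f_i^2$. Independence of the $u_i$ gives $\mathbb EW_*=e^{\operatorname{tr}M}$ and

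$$
\frac{\mathbb EW_*^2}{e^{2\operatorname{tr}M}}=\prod_i\Bigl(1+(1-e^{-r_i})^2\,\frac{1-p_i}{p_i}\Bigr)\le e^{2V_\alpha}, \tag{5}
$$

where we used $(1-e^{-y})^2\le2y^2$ for $|y|\le1/4$.

**The pilot.** The pilot stops at the latest when $\alpha\delta_0\ge1$, since every $p_i$ then equals one. At a fixed rate, put $g_i=\exp(-4r_i^2/p_i^2)$ if $p_i<1$, and $g_i=1$ otherwise. Then $|\log g_i|\le1/4$. Lemma A.3 and the bound $1-e^{-y}\ge3y/4$ on $[0,1/4]$ give

$$
\Pr(\hat V\le1)\le e^4\,\mathbb E\prod_{i\in\hat{\mathcal I}}g_i\le2e^4\prod_i\bigl(1-p_i(1-g_i)\bigr)\le2e^4e^{-3V_\alpha}.
$$

By (3), the values $V_\alpha$ exceeding one, listed in increasing order, are at least $1,2,4,\dots$. Hence

$$
\mathbb Ee^{2V_{\hat\alpha}}\le e^2+2e^4\sum_{k\ge0}e^{-2^k}\le C. \tag{6}
$$

**Positivity and unbiasedness.** Both $|\Lambda-\operatorname{tr}M|$ and $|\hat\beta|$ are at most $1/d$. The bracket in step 3 is therefore at least $e^{-1/d}-e^{-2/d}e^{1/d}=0$ and at most $(1+2/d)-(1-3/d)=5/d$. Thus

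$$
0<W_1\le W_0+5W_*. \tag{7}
$$

Condition on $\hat\alpha$ and on the uniforms $u$ of step 2. By Lemma A.3,

$$
\mathbb E[W_1\mid\hat\alpha,u]=e^{-2/d}(1+\beta)W_*+W_*\bigl[e^{\Lambda-\operatorname{tr}M}-e^{-2/d}(1+\beta)\bigr]=e^{\Lambda-\operatorname{tr}M}W_* .
$$

Step 2 uses fresh randomness, so $\mathbb E[W_*\mid\hat\alpha]=e^{\operatorname{tr}M}$. Hence $\mathbb EW_1=e^\Lambda$.

**Variance.** Lemma A.3 gives $\mathbb E[W_0^2\mid\hat\alpha,u]\le2W_*^2$. With (5)–(7), this yields $\mathbb EW_1^2\le C_0e^{2\Lambda}$ for an absolute constant $C_0$. Averaging $\lceil C_0\rceil$ independent copies proves part 1.

**Cost.** Since $\hat{\mathcal I}\subseteq\mathcal I$, we have $\Pr(\hat V>1)\le\mathbb E\hat V\le V/\alpha$. Let $\alpha_0\le8(1+V)$ be the first rate that is at least $4V$. From that rate onward, the pilot continues with probability at most $1/4$ at each stage. Therefore

$$
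\sum_\alpha\alpha\Pr(\text{the pilot reaches }\alpha)\le3\alpha_0 .
$$

By Lemma A.4, steps 1 and 2 cost at most $C(1+V)(q+V)$ in expectation. Step 3 costs one probe in expectation.

Switching to a full evaluation after $d$ probes leaves the output law unchanged, at most doubles the cost, and caps it at $2d$. If $V\le q$, the expected cost is at most $Cq(1+V)$. If $V>q$, the cap gives the same bound because $q^2\ge d$. Part 2 follows from $qV\le d\|r\|^2$.

There are $O(\log d)$ rates, and $m\le d+1$ whenever a level is present. Together with Lemma A.3, this gives the polynomial bound on the remaining operations. ∎

### A.4 Proof of Corollary 2

Apply Theorem 1 conditionally on $z$, with $F=L\sqrt d$. This gives $\mathbb E[w\mid z]=w_\star(z)$ and $\mathbb E[w^2\mid z]\le2w_\star(z)^2$. The cost, the mean identity and the ESS bound follow by averaging over $z$ and changing variables.

The last claim uses a standard argument (Agapiou et al., 2017). Normalize $Z=1$ and let bars denote sample means. Then

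$$
\hat O_N-\mathbb E_\pi O=\hat O_N(1-\overline w)+\bigl(\overline{wO}-\mathbb E_\pi O\bigr).
$$

Positivity gives $|\hat O_N|\le1$, so each term has $L^2$ norm at most $(\mathbb Ew^2/N)^{1/2}$. ∎

### A.5 A Log-Jacobian for Few-Step Maps

Let $J_1,\dots,J_K$ be the step Jacobians, with singular values in $[1/\kappa,\kappa]$ for some $\kappa>1$. Put $\lambda=(\kappa^2-1)/(\kappa^2+1)$. Every $y\in[\kappa^{-2},\kappa^2]$ equals $(1-2\lambda\cos\phi+\lambda^2)/(1-\lambda^2)$ for some $\phi$. The real part of the series for $\log(1-\lambda e^{\mathrm i\phi})$ gives

$$
\log y=-\log(1-\lambda^2)-2\sum_{j\ge1}\frac{\lambda^j}{j}\cos(j\phi).
$$

The $j$th term is a polynomial of degree $j$ in $y$. Truncation at degree $s$ has error at most $2\lambda^{s+1}/(1-\lambda)$. Taking $s=O(\kappa^2\log(\kappa Kd))$ thus gives a polynomial $P_s$ with error at most $1/(Kd^2)$.

The matrix $M=\frac12\sum_kP_s(J_k^\top J_k)$ then satisfies $|\operatorname{tr}M-\Lambda|\le1/d$ and $\|M\|\le1+K\log\kappa$. A probe uses $2Ks$ products with the $J_k$ or their transposes, and a full evaluation uses $Kd$.

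## B Lower Bounds: Proofs

**Outline of the proof.** We fix the head at zero and turn the procedure into a test of whether the trace is zero or at most $-4$. We then show that, on the span of a few probes, a suitable shift of the diagonal can be imitated by a small change in the Gaussian noise.

### B.1 Adaptive Probes of a Gaussian Matrix

Let $\mathcal H$ be a subspace of the symmetric matrices, and let $Y\in\mathcal H$ have density proportional to $\exp(-\|Y\|_{\mathrm F}^2/(4\sigma^2))$. For a symmetric matrix $\Delta$ and a subspace $\mathcal V\subseteq\mathbb R^d$, define

$$
\iota(\mathcal V,\Delta)=\min\Bigl\{\frac{\|H\|_{\mathrm F}^2}{2\sigma^2}:H\in\mathcal H,\ H\xi=\Delta\xi\text{ for all }\xi\in\mathcal V\Bigr\},
$$

with $\min\emptyset=\infty$.

**Lemma B.1.** Consider a randomized test that makes boundedly many adaptive probes. Let $\mathcal V$ be the span of its probes on input $Y$. Then

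$$
\Pr(\text{accept }Y+\Delta)\ge\Pr(\text{accept }Y)-\Pr\bigl(\iota(\mathcal V,\Delta)>\tfrac14\bigr)-\tfrac14 .
$$

*Proof.* Fix the internal randomness. Split each probe into $d$ scalar measurements $\langle B_l,M\rangle$. Let $\iota_l$ be the least value of $\|H\|_{\mathrm F}^2/(2\sigma^2)$ among $H\in\mathcal H$ that agree with $\Delta$ on the first $l$ measurements. This sequence is nondecreasing, and on input $Y$ it ends at $\iota(\mathcal V,\Delta)$. Moreover, $\iota_l$ is determined by the first $l-1$ answers. Halt the test just before the first measurement with $\iota_l>1/4$.

Subtracting combinations of earlier measurements and rescaling does not change the information received. We may therefore assume that the projections $\bar B_l$ onto $\mathcal H$ are orthogonal, with $2\sigma^2\|\bar B_l\|_{\mathrm F}^2\in\{0,1\}$. Put $\mu_l=\langle B_l,\Delta\rangle$.

If $\bar B_l=0$, finiteness of $\iota_l$ forces $\mu_l=0$, and the answer is zero on both inputs. Otherwise, given the past, the answer is $\mathcal N(0,1)$ on input $Y$ and $\mathcal N(\mu_l,1)$ on input $Y+\Delta$. Orthogonality also gives $\iota_l=\sum_{j\le l}\mu_j^2$.

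By the chain rule, the KL divergence between the two halted transcripts is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Apply this to the event of accepting without being halted, and average over the internal randomness. ∎

### B.2 Hiding a Diagonal Shift Off the Diagonal

**Lemma B.2.** Let $\mathcal H$ consist of the symmetric matrices with zero diagonal. Let $S$ be a uniformly random set of $k\le d/3$ coordinates, and let $\Delta=-\sigma\sum_{i\in S}e_ie_i^\top$. For every fixed $\mathcal V$ of dimension at most $Q$,

$$
\Pr\bigl(\iota(\mathcal V,\Delta)>\tfrac14\bigr)\le108\,kQ/d .
$$

*Proof.* Draw $S'$ and $S''$, each of size $\lfloor d/3\rfloor$, uniformly subject to $S,S',S''$ being disjoint. For $i\in S$, let $y_i'$ be the shortest vector supported on $S'$ with $e_i-y_i'\perp\mathcal V$. Put $\ell_i'=\|y_i'\|^2/(1+\|y_i'\|^2)$, or $\ell_i'=1$ if no such vector exists. Define $y_i''$ and $\ell_i''$ in the same way from $S''$.

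Let $\Pi$ be the orthogonal projector of $\mathbb R^{S'\cup\{i\}}$ onto the restriction of $\mathcal V$ to these coordinates. Then $1-\Pi_{ii}$ is the maximum of $x_i^2$ over $x\in\ker\Pi$ with $\|x\|\le1$. This maximum equals $1-\ell_i'$, so $\ell_i'=\Pi_{ii}$.

Choose $i$ uniformly from $S$. Given the set $S'\cup\{i\}$, the index $i$ is uniform in it. Since $\operatorname{tr}\Pi\le Q$, we get $\mathbb E\ell_i'\le Q/(|S'|+1)\le3Q/d$. Hence $\Gamma=\sum_{i\in S}(\ell_i'+\ell_i'')$ has mean at most $6kQ/d$, and $\Pr(\Gamma>1/18)\le108kQ/d$.

Suppose that $\Gamma\le1/18$, so all the vectors above exist. Writing $\operatorname{sym}(B)=(B+B^\top)/2$, define

$$
H=\Delta+\sigma\sum_{i\in S}\operatorname{sym}\bigl((e_i-y_i')(e_i-y_i'')^\top\bigr)
=-\sigma\operatorname{sym}\sum_{i\in S}\bigl(y_i'e_i^\top+e_i(y_i'')^\top-y_i'(y_i'')^\top\bigr).
$$

The first expression shows that $H=\Delta$ on $\mathcal V$. The second shows that $H$ has zero diagonal, because $S,S',S''$ are disjoint.

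Let $s_1^2=\sum_i\|y_i'\|^2$ and $s_2^2=\sum_i\|y_i''\|^2$. Every $\ell_i',\ell_i''$ is at most $1/2$, so $s_1^2+s_2^2\le2\Gamma$. Therefore

$$
\|H\|_{\mathrm F}/\sigma\le s_1+s_2+s_1s_2\le3\sqrt\Gamma,
$$

and $\iota(\mathcal V,\Delta)\le9\Gamma/2\le1/4$. ∎

### B.3 Proof of Theorem 3

**Reduction to testing.** Give the procedure the head value zero. Let $\mathcal G$ be the set of symmetric matrices with norm at most $L$ and trace zero for which this head is good. From exactness, we use only that $W\ge0$ and

$$
0.9\,e^{\operatorname{tr}M}\le\mathbb EW\le1.1\,e^{\operatorname{tr}M}. \tag{8}
$$

Average $\lceil40\rho\rceil$ independent runs and accept if the average is at least $0.45$. On $\mathcal G$, Chebyshev's inequality gives acceptance probability at least $0.9$, and the expected cost is at most $41n\rho$. If $\|M\|\le L$ and $\operatorname{tr}M\le-4$, Markov's inequality gives acceptance probability at most $0.1$. For a procedure that estimates the trace within $\pm1$, accepting when its output is at least $-2$ gives the same guarantees with $\rho=1$.

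Now reject whenever the test requests more than $Q=\lfloor410n\rho\rfloor$ probes. Its acceptance probability on $\mathcal G$ remains at least $0.8$.

**The random inputs.** Let $G$ have independent standard Gaussian entries. The matrix $Y$ of Appendix B.1 can be realized as the orthogonal projection of $\sigma(G+G^\top)/\sqrt2$ onto $\mathcal H$, so it is a conditional expectation of that matrix. The standard bound $\mathbb E\|G\|\le2\sqrt d$ (Davidson and Szarek, 2001) and Jensen's inequality give $\mathbb E\|Y\|\le3\sigma\sqrt d$. For $\sigma\le L/(600\sqrt d)$, it follows that $\Pr(\|Y\|>L/2)\le0.01$.

Suppose that $\Pr(Y\in\mathcal G)\ge0.98$. Let $\Delta$ be independent of $Y$ and of the test, with $\|\Delta\|\le1/2$ and $\operatorname{tr}\Delta\le-4$. The test accepts $Y$ with probability at least $0.78$, and $Y+\Delta$ with probability at most $0.11$. Lemma B.1 then yields

$$
\Pr\bigl(\iota(\mathcal V,\Delta)>\tfrac14\bigr)\ge0.42 . \tag{9}
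$$

**The term $L\sqrt d$.** Take $\mathcal H$ and $\Delta$ as in Lemma B.2, with $\sigma=L/(600\sqrt d)$ and $k=\lceil4/\sigma\rceil\le5/\sigma$. For large $d_0$ we have $k\le d/3$. The zero head is perfect for $Y$, so (9) applies. The span $\mathcal V$ is generated on input $Y$ and is therefore independent of $S$. Lemma B.2 gives $108kQ/d\ge0.42$, so

$$
Q\ge\sigma d/1300=\Omega(L\sqrt d).
$$

**The term $dR$, and scalar heads.** Assume $R>0$, and put $R=1$ for part 2. Let $\mathcal H$ consist of the traceless symmetric matrices. Take $\sigma=\sqrt R/(600\sqrt d)$ and $\Delta=-4I/d$. The zero scalar head is perfect for $Y$. Also, $\mathbb E\|\operatorname{diag}Y\|^2\le2\sigma^2d\le R/100$. Hence $\Pr(Y\in\mathcal G)\ge0.98$ in both parts, and (9) applies.

Suppose that $Q\le d/2$. Let $\Pi$ project onto $\mathcal V$, and let $j=\dim\mathcal V$. The matrix

$$
H=-\frac4d\Bigl(\Pi-\frac{j}{d-j}(I-\Pi)\Bigr)
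$$

is traceless, agrees with $\Delta$ on $\mathcal V$, and satisfies $\|H\|_{\mathrm F}^2\le32Q/d^2$. So $\iota(\mathcal V,\Delta)\le16Q/(\sigma d)^2$. In all cases, (9) therefore forces

$$
Q\ge\min(d/2,\ \sigma^2d^2/64)=\Omega(dR).
$$

Since $Q\le410n\rho$, both parts follow. ∎

### B.4 Proof of Corollary 4

Take $L=1$ and let the head be identically zero, so that calling it reveals nothing. Every other permitted call in (2) can be simulated with $O(\log d)$ probes of $M$. Moreover, $Z=1/\det P(-M)=(1+O(1/d))\,e^{\operatorname{tr}M}$. The weight therefore satisfies (8) for large $d$. The proof of Theorem 3 applies with $n$ replaced by $O(n\log d)$. ∎

## C Expanded Discussion of Related Works

**Weights for Free-Form Flows.** The vectorized head and its training losses are due to OuYang et al. (2026), whose work is the closest to ours. Peng and Gao (2024) note that a learned matrix with $d^2$ outputs could remove the noise of flow perturbation, and use a scalar in practice. Their later estimator (2026) reduces variance by using independent probes across steps. Hoffmann et al. (2026) correct exponentiated Hutchinson estimates with a second-order cumulant expansion. Jacob and Thiery (2015) show that nonnegative unbiased exponentiation is impossible from unrestricted unbiased samples. Our construction uses the bound $L$ and the option of a full evaluation.

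**Traces, Diagonals and Untrusted Advice.** Hutch++ (Meyer et al., 2021) gains from spectral decay. Matrix control variates (Adams et al., 2018) gain from approximating the matrix in Frobenius norm. Theorem 1 needs neither property. Our requirement of correctness for every head follows the literature on algorithms with predictions (Mitzenmacher and Vassilvitskii, 2022). Dumas et al. (2016) certify determinants with few matrix-vector products, using a prover that answers random challenges exactly. A likelihood head supplies only one approximate message.

**Sources of the Techniques.** The factors $f_i$ are a multiplicative form of the estimator of Horvitz and Thompson (1952). Assigning a random precision to each summand is the precision sampling of Andoni et al. (2011). The statistic $a_i$ is the standard diagonal estimator (Bekas et al., 2007; Dharangutte and Musco, 2022), and its penalty is in the spirit of self-normalized inequalities (de la Peña et al., 2009). The scalar and $dR$ lower bounds adapt the Gaussian-matrix arguments of Jiang et al. (2021) and Woodruff et al. (2022). The exchangeability bound on leverage scores in Lemma B.2 is that of Cohen et al. (2015). To our knowledge, the square-root upper bound, its validity for every head, and the matching $L\sqrt d$ lower bound are new.
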